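# Near-Optimal Indirect Query Bayesian Optimization for Every Conditional Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In indirect query Bayesian optimization, each query returns a noisy conditional expectation of the target function. Zhang et al. (2024) bound the instant regret by $\sqrt{\rho_T/T}$ times a random factor, where $\rho_T$ is the maximum information gain, and they assume that some query concentrates at the maximizer. We remove this assumption, the random factor and the information gain, for Matérn priors of any smoothness and for the Gaussian kernel. For every conditional distribution we obtain instant regret $(1+\eta)\Gamma+\tilde O(T^{-1/2})$, where $\Gamma$ is the regret of the best available query and $\eta>0$ is any fixed tolerance. Our main theorem goes further. An explicit policy with $n\,\mathrm{polylog}(n)$ queries matches the instant regret of every adaptive policy with $n$ queries, at all quantiles and up to an arbitrarily small tolerance. We also prove such a comparison for the expected simple regret.

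## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an unknown function $f$ by choosing evaluations sequentially under a probabilistic model. Zhang et al. (2024) introduced *indirect query Bayesian optimization* (IQBO). There, a query $a$ determines a distribution $p(x|a)$ over inputs, and the agent sees a noisy value of $g(a)=\mathbb E[f(X)\mid A=a]$.

Their main theorem concerns the instant regret, which is the distance from $\max f$ to the best value of $g$ among the queries made. For their Conditional Max-value Entropy Search (CMES) with one sampled maximum, it states that with probability at least $1-\delta$,
$$
r^g_{T'}\le \sqrt{C\rho_T/T}\,(\kappa_{t^*}+\zeta_T). \tag{1}
$$
Here $\zeta_T$ has order $\sqrt{\log(T/\delta)}$, the horizon $T'$ depends on the unknown $f$, and $\kappa_{t^*}$ is a random quantity for which no bound is given.

This leaves three difficulties. First, the model assumes that queries can concentrate at the maximizer. When they cannot, as with a fixed blur, (1) does not say how close the regret comes to its smallest possible value. Second, $\rho_T$ can grow polynomially. For point queries and Matérn smoothness $\nu$, the rate in (1) is about $T^{-\nu/(2\nu+d)}$ even if $\kappa_{t^*}$ stays bounded. Third, the best attainable rate depends on $p(x|a)$, and (1) gives no way to tell whether it has been reached.

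We address these by comparing directly with the best policy for the given $p(x|a)$. Our starting point is that $\max f-f$ can be described, to small *relative* error, by polylogarithmically many numbers. Relative error survives averaging, so one description serves all conditional distributions.

Our **contributions** are: 1) an explicit instant regret bound with no localization assumption and no information gain (Theorem 5.4); 2) the rate $\tilde O(T^{-1/2})$ for CMES itself under the localization assumption (Corollary 5.5); 3) our main result, a policy whose instant regret is optimal for every conditional distribution, up to a small tolerance and a polylogarithmic factor in the budget (Theorem 5.8); 4) a corresponding result for simple regret, which Zhang et al. leave open (Theorem 5.10).

## 2 Problem Setup and Motivations

Let $\mathcal X=[0,1]^d$. At iteration $t$ the agent chooses $a_t\in\mathcal A$ and observes
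$$
z_t=g(a_t)+\epsilon_t,\qquad g(a)=\int_{\mathcal X} f(x)\,p(dx|a),
$$
with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. As in the analysis of Zhang et al., the conditional distribution is known.

We identify $a$ with $p(\cdot|a)$. So that maximizers exist, we take $\mathcal A$ to be a nonempty weakly closed, hence compact, set of probability measures on $\mathcal X$. Nothing else is assumed about $\mathcal A$. It may consist of finitely many contexts, windows of one or many widths, or an infinite-dimensional family of mixtures.

**Evaluation Metric.** Let $x_*$ maximize $f$ on $\mathcal X$, and write
$$
f_*=f(x_*),\quad \Delta(x)=f_*-f(x),\quad \Delta(a)=f_*-g(a),\quad \Gamma=\min_{a\in\mathcal A}\Delta(a).
$$

**Definition 2.1 (Regrets).** The instant regret is $r_T^g=\min_{t\le T}\Delta(a_t)$. The simple regret of a recommendation $x_T\in\mathcal X$ is $r_T=\Delta(x_T)$.

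Every policy has $r_T^g\ge\Gamma$. For closed $\mathcal A$, the *localization assumption* of Zhang et al. says that the point mass at $x_*$ almost surely belongs to $\mathcal A$, which gives $\Gamma=0$. We use it only in Corollary 5.5.

**Assumption 2.2.** The function $f$ is a centered stationary Gaussian process on $\mathbb R^d$ with known kernel $k(x,x')=\int e^{i\omega\cdot(x-x')}S(\omega)\,d\omega$ and $k(x,x)=1$. Either $S(\omega)\asymp(1+|\omega|)^{-2\nu-d}$ for some $\nu>0$ (the Matérn case), or $k$ is a Gaussian kernel, in which case we set $1/\nu=0$.

Constants $C$ may change between occurrences. They depend on $k,d,\sigma$ and **never on $\mathcal A$**. The notation $\tilde O$ hides polylogarithmic factors.

## 3 Background and Related Work

**Gaussian Process Posteriors.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Each $\theta\in\mathcal H$ represents a linear functional of $f$ with prior standard deviation $\|\theta\|$. In particular, $k_x=k(x,\cdot)$ represents $f(x)$, and $\mu_a=\int k_x\,p(dx|a)$ represents $g(a)$ (Chau et al. 2021). Given data $\mathcal D$ from $T$ queries, the posterior is Gaussian with variance
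$$
\|\theta\|_{\mathcal D}^2=\Big\langle\theta,\Big(I+\sigma^{-2}\sum_{t\le T}\mu_{a_t}\otimes\mu_{a_t}\Big)^{-1}\theta\Big\rangle\in\Big[\frac{\|\theta\|^2}{1+T/\sigma^2},\ \|\theta\|^2\Big]. \tag{2}
$$
This expression depends only on the queries, and it remains valid when they are chosen adaptively. We write $m_t$ and $s_t$ for the posterior mean and standard deviation of $f(x)$ or $g(a)$ after $t$ queries.

**BO Policies.** The proof of (1) follows Wang and Jegelka (2017), in whose argument Takeno et al. (2022) identified gaps. We do not rely on it. For direct queries, Takeno et al. (2024) proved expected regret $O(\sqrt{\rho_T\log T/T})$ for the same one-sample rule. The rate $\tilde O(T^{-1/2})$ is known for direct queries with the Gaussian kernel or $\nu>2$ (Scarlett 2018 for $d=1$; Iwazaki 2025; Takeno and Iwazaki 2026). These proofs use quadratic decay of $f$ around $x_*$.

Lemma 5.3 adapts the local information gain arguments of Iwazaki (2025) and Wang (2026), with the finite-rank splitting of Vakili et al. (2021). Grill et al. (2018) count near-optimal points of Brownian motion. Our count uses an order-statistics argument from random-shift clustering (Miller et al. 2015). Replacing the best action by a good one from a small family is an idea of Dong and Van Roy (2018).

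**Indirect Feedback and Experimental Design.** Related models include aggregated feedback (Zhang et al. 2022), transductive bandits (Fiez et al. 2019) and linear partial monitoring (Kirschner et al. 2023). Their guarantees require a particular form of feedback or an observability condition. Golovin and Krause (2011) compare greedy and optimal policies under adaptive submodularity, which we do not assume.

Our policies borrow three ingredients: information about a target set (Hübotter et al. 2024), the variance of the posterior mean update (Frazier et al. 2009), and greedy coverage (Nemhauser et al. 1978). We also use the fact that adaptivity cannot increase the information gained about a fixed Gaussian vector (Krause and Guestrin 2007).

## 4 Methods

Both policies take a benchmark budget $n\ge2$ and tolerances $\eta,\varepsilon\in(0,1/2]$. Set
$$
\ell=\log\frac{n}{\eta\varepsilon},\qquad \Lambda=\frac{\ell}{\eta},\qquad \bar n=\lceil(1+\sigma^{-2})n\rceil .
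$$
The constants $C$ in the algorithms are sufficiently large and are fixed in order of appearance. Counts are rounded up.

A batch of queries is *dominant* for a score if it has at most $\bar n$ queries and scores at least as much as every batch of $n$ queries. The best batch of size $n$ is dominant. The slack in $\bar n$ allows one to use a concave relaxation followed by sampling instead (Appendix A).

### 4.1 Conditional Landscape Entropy Search

A *level* is a number $h\in\{1,\frac12,\frac14,\dots\}$, and $\lfloor y\rfloor_2$ is the largest level not exceeding $y$. For each level, Lemma 5.1 partitions $\mathcal X$ into cubes called *$h$-cells*. Each cell carries nodes from which $f$ can be interpolated to accuracy $h$.

**Algorithm 1 (CLES).**

1. *Search.* Let $T_1=n\Lambda^C$, and let $L$ be the width of Theorem 5.4 for $(T_1,\eta,e^{-2\ell})$. For $t\le T_1$, query
$$a_t\in\arg\max_{a\in\mathcal A}\ m_{t-1}(a)+Ls_{t-1}(a).$$
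Put $c=\max_{t\le T_1}\{m_{t-1}(a_t)-Ls_{t-1}(a_t)\}$.

2. *Saturate.* Put $\tau=2/(\eta\sqrt n)$, $B=\Lambda^C$, $h_0=\lfloor\sigma\eta/\sqrt{\bar n}\rfloor_2$, and
$$
w(x)=|c-m_{T_1}(x)|+s_{T_1}(x)+\tau,\qquad U=\{x:w(x)\le2B\tau\},
$$
$$
h(x)=\begin{cases}\lfloor\min(h_0,e^{-\ell})\rfloor_2,&x\in U,\\ \lfloor\eta w(x)/(8B)\rfloor_2,&x\notin U.\end{cases}
$$
Let $G$ collect, over all $x$, the nodes of the $h(x)$-cell containing $x$. Let $Y=(f(x)+\varsigma\xi_x)_{x\in G}$, where $\varsigma=e^{-C\ell}$ and the $\xi_x$ are unobserved independent standard normals.

   Repeat at most $K=\Lambda^C$ times: find a batch $D$ that is dominant for $\mathbb I(Y;\mathbf z_D\mid\mathcal D)$, where $\mathcal D$ is the current data. If its score is at most $\eta^2$, declare *saturation* and end the stage. Otherwise query $D$.

3. *Cover.* Freeze $\mathcal D$. For each $y=\varepsilon(1+\eta)^j\le6/\eta$, $j\ge0$, build a list $\mathcal S$ of $n\log(1/\eta)$ queries by greedily maximizing $\mathbb P(\min_{a\in\mathcal S}\Delta(a)\le y\mid\mathcal D)$. Query all the lists.

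Stage 1 is GP-UCB on $g$ (Srinivas et al. 2012). The score in Stage 2 is half a difference of log-determinants and does not depend on the values observed in that stage. Stages 2 and 3 are therefore each a single non-adaptive batch.

### 4.2 Conditional Margin Search

CMES and the estimation strategy of Wang et al. (2016) minimize a margin divided by a posterior standard deviation. For simple regret, we divide only by the part of the standard deviation that a batch can resolve.

**Algorithm 2 (CMS).** Fix a regular grid $X'\subset\mathcal X$ of mesh at most $e^{-C\ell}$ with $e^{C\ell}$ points. Put $L'=C\Lambda$ and $K=\Lambda^C$. Repeat at most $K$ times:

1. Let $m$ be the current posterior mean and $x_0\in\arg\max_{\mathcal X}m$. Define
$$
W(x)=\mathbb E[f_*\mid\mathcal D]-m(x)+e^{-\ell},\qquad v(x,D)^2=\|k_x-k_{x_0}\|_{\mathcal D}^2-\|k_x-k_{x_0}\|_{\mathcal D\cup D}^2 .
$$
2. For each $x\in X'$, find a batch $D_x$ that is dominant for $v(x,\cdot)^2$. Choose $x$ minimizing $W(x)/v(x,D_x)$.
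3. If this ratio is at least $L'$, stop. Otherwise query $D_x$.

Recommend a maximizer of the final posterior mean.

## 5 Theoretical analysis

Assumption 2.2 holds throughout, and the proofs are in Appendix B. We write *w.h.p.* for "with probability at least $1-Ce^{-2\ell}$". Since $4\le\Lambda\le e^{2\ell}$, constant factors can be absorbed into $\Lambda^C$.

### 5.1 The Regret Landscape

The next two lemmas hold for any $\ell\ge2$ and $\eta\in[e^{-\ell},1/2]$, with $\Lambda=\ell/\eta$.

**Lemma 5.1 (Interpolation).** For a level $h$, put $\ell_h=\ell+\log(1/h)$. There are integers $J_h\le C\ell_h$ and $N_h\le C\ell_h^Ch^{-1/\nu}$, both nonincreasing in $h$, with the following properties. Partition $\mathcal X$ into cubes of side $1/N_h$, and let $I_h$ interpolate at the $J_h^d$ tensor Chebyshev nodes of each cube. Then
$$
\int_{|\omega|>N_h}S\le h^2,\qquad \sup_{x\in\mathcal X}\|k_x-(I_hk_\cdot)(x)\|\le h,
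$$
and w.h.p. $\|f-I_hf\|_\infty\le h$ for all levels simultaneously.

**Lemma 5.2 (Landscape).** For each $b\ge1$ there are a constant $C$, depending also on $b$, and a deterministic family $\mathcal F$ of at most $\exp(\Lambda^C)$ bounded measurable functions such that w.h.p.:

- (i) For every level $h\ge e^{-b\ell}$, at most $\Lambda^C$ of the $h$-cells meet $\{x:\Delta(x)\le\Lambda^bh\}$.
- (ii) Some subspace $V\subset\mathcal H$ of dimension at most $\Lambda^C$ satisfies $\operatorname{dist}(k_x,V)\le\Lambda^{-b}\Delta(x)+e^{-b\ell}$ for all $x\in\mathcal X$.
- (iii) Some $\hat f\in\mathcal F$ satisfies $|f-\hat f|\le\Lambda^{-b}\Delta+e^{-b\ell}$ on $\mathcal X$.

Integrating (ii) gives, for every query,
$$
\operatorname{dist}(\mu_a,V)\le\Lambda^{-b}\Delta(a)+e^{-b\ell}. \tag{3}
$$
The subspace $V$ depends on $f$, so we use it only in deterministic inequalities such as the next one.

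**Lemma 5.3 (Counting).** There is $c_0=c_0(\sigma)>0$ with the following property. Take any queries $a_1,\dots,a_T$, any finite-dimensional $V\subset\mathcal H$ and any $s>0$, and put $u_t=s_{t-1}(a_t)$. Then at most $Cs^{-2}\dim V\log(1+T/\sigma^2)$ indices satisfy both $u_t\ge s$ and $\operatorname{dist}(\mu_{a_t},V)\le c_0u_t$.

### 5.2 Instant Regret Bounds

**Theorem 5.4 (Explicit Instant Regret Bound).** Let $T\ge2$ and $\eta,\delta\in(0,1/2]$. There is a width $L$, independent of $\mathcal A$, such that after $T$ iterations of Stage 1, with probability at least $1-\delta$,
$$
\Gamma\le r_T^g\le f_*-c\le(1+\eta)\Gamma+\frac1{\sqrt T}\Big(\frac1\eta\log\frac{T}{\eta\delta}\Big)^{C}.
$$

The same argument removes $\rho_T$, $\kappa_{t^*}$ and the random horizon from (1) without changing the policy, at the price of polynomial dependence on $\delta$.

**Corollary 5.5 (CMES).** Suppose the localization assumption holds. Let $a_t$ minimize $(f_*^t-m_{t-1}(a))/s_{t-1}(a)$, where $f_*^t$ is the maximum of a fresh posterior sample. For $T\ge2$ and $\delta\in(0,1/2]$, with probability at least $1-\delta$,
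$$r_T^g\le C\log^C(T/\delta)\big/\sqrt{\delta T}.$$

Theorem 5.4 is nearly optimal when $\Gamma$ is well above $T^{-1/2}$. For smaller $\Gamma$, a policy may hit a much better query without being able to recognize it. Stages 2 and 3 handle this case. Let $E=\{0\le f_*-c\le\tau\}$. The next lemma shows that knowing the maximum value already gives the order of magnitude of the whole landscape.

**Lemma 5.6 (Weights).** Outside an event of probability $C\eta$, the event $E$ implies $w(x)/B\le\Delta(x)+\tau\le Bw(x)$ for all $x\in\mathcal X$.

**Lemma 5.7 (Saturation).** Outside an event of probability $C\eta$, the event $E$ implies that Stage 2 declares saturation.

**Theorem 5.8 (Near-Optimal Instant Regret).** For every $\mathcal A$, CLES makes $T\le n\Lambda^C$ queries. For every adaptive, possibly randomized policy $\pi$ with $n$ queries, and every $y\ge0$,
$$
\mathbb P\big(r_T^g(\mathrm{CLES})\le(1+C\eta)y+C\varepsilon\big)\ \ge\ \mathbb P\big(r_n^g(\pi)\le y\big)-C\eta .
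$$

For fixed $\eta$ and $\varepsilon=n^{-\log n}$, the budget is $n\,\mathrm{polylog}(n)$. So if any sequence of policies has instant regret $O_{\mathbb P}(n^{-\alpha})$ for a given conditional distribution, CLES has $\tilde O(T^{-\alpha})$ at any fixed confidence. This includes exponents above $1/2$. For instance, a plain grid of point queries has $\alpha=2/d$ under the Gaussian kernel.

**Remark 5.9.** Dynamic programming over all $n$-step strategies would be optimal by definition. The content of Theorem 5.8 is that a UCB run followed by two non-adaptive batches does as well, whatever the feedback. Learning all of $g$ by uncertainty sampling would lose a factor $\rho_T$ in the budget. Stage 2 avoids this by learning only the part of $f$ that affects the regret.

### 5.3 Simple Regret Bounds

Let $e_n=\sup_{x\in\mathcal X}\inf_{|D|\le n/2}\|k_x\|_D$. This is the error with which a single prescribed value of $f$ can be estimated.

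**Theorem 5.10 (Near-Optimal Simple Regret).** For every $\mathcal A$, CMS makes $T\le n\Lambda^C$ queries. For every policy $\pi$ with $n$ queries and any recommendation rule,
$$
\mathbb E\,r_T(\mathrm{CMS})\le\min\big\{(1+2\eta)\,\mathbb E\,r_n(\pi),\ C\sqrt\ell\,e_n\big\}+C\varepsilon .
$$
This also holds for weakly compact families of probability measures on $\mathbb R^d$.

**Example 5.11 (Fixed Blur).** Take a Matérn prior. For $a\in[-1,2]^d$, let $p(\cdot|a)$ be the law of $a+Z$, where $Z$ has characteristic function $(1+|\omega|^2)^{-j}$ for an integer $j\ge1$. The case $j=1$ is Laplace blur. The localization assumption fails, yet $e_n\le Cn^{-\nu/(2\nu+4j)}$. CMS therefore has expected simple regret $\tilde O(T^{-\nu/(2\nu+4j)})$, with an exponent independent of $d$.

## 6 Conclusion

We replaced the information gain bound for IQBO by guarantees that hold for every conditional distribution and match the best adaptive policy up to a polylogarithmic factor in the budget. The results cover Matérn and Gaussian kernels, whereas (1) is stated for general bounded kernels. We have not optimized the exponent $C$, and we treat posterior expectations and maximizations as exact. Learning $p(x|a)$ from data, unequal query costs and empirical evaluation remain open.

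# Appendix

## A Computing Dominant Batches

For a distribution $\lambda$ on $\mathcal A$, let $\Sigma_\lambda$ be the covariance obtained by adding $n\sigma^{-2}\int\mu_a\otimes\mu_a\,d\lambda$ to the current precision. Batches of size $n$ correspond to empirical measures. Both of our scores extend to concave functions of $\lambda$, since they are the usual $D_A$- and $c$-optimality criteria (Pukelsheim 1993). The ridge identity gives
$$
\langle\theta,\Sigma_\lambda\theta\rangle=\min_{\phi\in L^2(\lambda)}\Big\|\theta-\int\phi(a)\mu_a\,d\lambda\Big\|_{\mathcal D}^2+\frac{\sigma^2}{n}\int\phi^2d\lambda .
$$

Following Maurey's empirical method, draw $\bar n$ queries independently from the optimal $\lambda$. After centering at the posterior mean, the estimator $\bar n^{-1}\sum_i\phi(a_i)z_i$ has mean squared error at most the first term plus $(1+\sigma^2)\bar n^{-1}\int\phi^2d\lambda$. Since $(1+\sigma^2)/\bar n\le\sigma^2/n$, the resulting covariance satisfies $\mathbb E\Sigma\preceq\Sigma_\lambda$.

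Both scores are convex and nonincreasing in $\Sigma$, so the expected score is at least the relaxed optimum. Any draw that reaches this value is dominant.

## B Proof

We use two standard inequalities.

**Gaussian suprema** (Dudley and Borell–TIS; Adler and Taylor 2007, Theorems 1.3.3 and 2.1.1). Let $Z$ be a centered continuous Gaussian process on a subset of $[0,1]^{d'}$. Suppose that $\operatorname{sd}Z(x)\le v$ and $\operatorname{sd}(Z(x)-Z(x'))\le vH|x-x'|^\gamma$, with $H\ge2$ and $0<\gamma\le1$. Then with probability at least $1-\delta$,
$$
\sup|Z|\le C_{d',\gamma}\,v\sqrt{\log(H/\delta)}. \tag{4}
$$

Our kernels satisfy $\|k_x-k_{x'}\|\le C|x-x'|^\gamma$ for some $\gamma>0$. Applying (4) to increments shows that the modulus of continuity of $f$ at a suitable distance $e^{-C\ell}$ is at most $e^{-\ell}$, both w.h.p. and in expectation. Applying it to $(f-m_t)/s_t$ and using (2) shows that w.h.p.
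$$
|f(x)-m_t(x)|\le C\sqrt\ell\,s_t(x)\qquad\text{for all }x\in\mathcal X,\ t\le e^{C\ell}. \tag{5}
$$

**Nazarov's inequality** (Chernozhukov et al. 2017). Consider $M$ jointly Gaussian variables with arbitrary means and standard deviations at least $s>0$. Their maximum lies in any given interval of length $y$ with probability at most $(y/s)(\sqrt{2\log M}+2)$.

### B.1 Proof: The Regret Landscape

*Proof of Lemma 5.1.* Put $h'=h/(C_0\ell_h)$ for a large constant $C_0$. Let $J=J_h$, and then $N=N_h$, be the least positive integers with
$$
(1+J^d)\,\frac{d^J}{J!}\le \frac{h'}2,\qquad (1+J^d)\Big(\int_{|\omega|>N}S\Big)^{1/2}\le \frac{h'}2 .
$$
The size bounds follow from Assumption 2.2, and monotonicity follows from the definitions.

The operator $I_h$ reproduces polynomials of degree below $J$ and has Lebesgue constant at most $J^d$. For $|\omega|\le N$, the function $e^{i\omega\cdot x}$ is within $d^J/J!$ of such a polynomial on each cell, by Taylor's theorem. Its interpolation error is thus at most $(1+J^d)d^J/J!$. For other $\omega$ the error is at most $1+J^d$. Integrating the squared error against $S$ gives $\|k_x-(I_hk_\cdot)(x)\|\le h'$.

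Now apply (4) to $f-I_hf$ on each cell, with failure probability $he^{-2\ell}N^{-d}$. Markov's inequality for polynomials allows $H=C(NJ/h')^C$. The resulting bound is $Ch'\sqrt{\ell_h+\log C_0}$, which is at most $h$ for large $C_0$. A union bound over cells and levels finishes the proof. ∎

*Proof of Lemma 5.2.* **(i)** For the Gaussian kernel there are only $N_h^d\le\Lambda^C$ cells. In the Matérn case, fix $h$, and put $y=\Lambda^bh$ and $r=(C_1y\sqrt\ell)^{1/\nu}$ with $C_1\ge1$.

We show that $\{\Delta\le y\}$ is covered by $C\ell$ cubes of side $r$, except with probability $Ce^{-3\ell}$. This suffices, because each such cube meets at most $(2+rN_h)^d\le\Lambda^C$ cells and there are $O(\ell)$ levels. We may assume $r\le1$.

At most $e^{C\ell}$ cubes $Q_j=r(j+[0,1]^d)$, $j\in\mathbb Z^d$, meet $\mathcal X$, with $C$ independent of $C_1$. Split them into $3^d$ classes according to $j$ modulo 3, and fix a class. Let $\psi$ be smooth, equal to 1 on $[0,1]^d$ and supported in $(-1,2)^d$. The functions $\psi_j=\psi(\cdot/r-j)$ of this class have disjoint supports. The Fourier formula for the norm of $\mathcal H$ and the lower bound on $S$ give
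$$
\Big\|\sum_j\beta_j\psi_j\Big\|^2\le Cr^{-2\nu}\Big\|\sum_j\beta_j\psi(\cdot-j)\Big\|^2_{H^{\lceil\nu+d/2\rceil}}\le Cr^{-2\nu}\sum_j\beta_j^2 ,
$$
where the middle norm is the Sobolev norm.

Hence, for $\alpha=r^\nu/C$, the map $\beta\mapsto\alpha\sum_j\beta_j\psi_j$ is a contraction into $\mathcal H$. So is its adjoint, which means that $k-\alpha^2\sum_j\psi_j\otimes\psi_j$ is positive semidefinite. In distribution, therefore,
$$
f=f'+\alpha\sum_jZ_j\psi_j,
$$
with independent standard normals $Z_j$ and an independent Gaussian process $f'$. The increments of $f'$ have smaller variance than those of $f$, so $f'$ can be taken continuous.

Condition on $f'$. The variables $M_j=\alpha^{-1}\max_{Q_j\cap\mathcal X}f$ have the form $v_j+Z_j$ with fixed $v_j$. Choose $R=C\sqrt\ell\ge2$ so that $\mathbb P(\max_jZ_j>R)\le e^{-3\ell}$. Then choose $C_1$ so that $y/\alpha\le1/(4R)$.

Let $q=\lceil5\ell\rceil$, suppose the class has more than $q$ cubes, and let $z$ be the $(q+1)$-th largest $M_j$. If more than $q$ cubes meet $\{\Delta\le y\}$, the $q$ largest $M_j$ all lie in $[z,z+1/(4R)]$.

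Condition on their index set and on all the other $M_j$. The $q$ largest variables are then independent normals conditioned to exceed $z$. If $z-v_j>R$ for one of them, then $\max_jZ_j>R$. Otherwise, since the normal hazard rate at $u$ is at most $1+\max(u,0)$, each has hazard rate at most $2R$ on the interval. Each then falls in it with probability at most $1/2$. The failure probability for the class is at most $e^{-3\ell}+2^{-q}\le2e^{-3\ell}$.

**(ii)** Put $h_x=\lfloor(\Lambda^{-b}\Delta(x)+e^{-b\ell})/2\rfloor_2$. List the $h_x$-cell containing $x$, together with its level, for every $x$. We have $h_x\ge e^{-(b+1)\ell}$, and either $h_x=1$ or $\Delta(x)\le\Lambda^{b+1}h_x$. By (i) with $b+1$, and since $N_1^d\le\Lambda^C$, the list has at most $\Lambda^C$ entries. Let $V$ be spanned by the kernel sections at their nodes, and apply Lemma 5.1.

**(iii)** At each $x$, interpolate $f$ from the listed cell of smallest level that contains $x$. W.h.p. the error is at most $h_x$. Round the node values to multiples of $e^{-C\ell}$, which adds at most $e^{-b\ell}/2$ to the error.

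The resulting function is determined by the list and the rounded values. Each listed cell is one of $e^{C\ell}$ possibilities. So is each value, because w.h.p. $\sup_{\mathcal X}|f|\le C\sqrt\ell$. This gives at most $\exp(\Lambda^C)$ functions. ∎

*Proof of Lemma 5.3.* Group the indices in question by $u_t\in[y,2y)$, where $y=2^js\le1$. Consider a group of size $N$, and let $Q$ be the Gram matrix of its $\mu_{a_t}$. Deleting the other observations increases posterior variances, so the chain rule for determinants gives
$$
Ny^2\log(1+\sigma^{-2})\le N\log(1+y^2/\sigma^2)\le\log\det(I+\sigma^{-2}Q).
$$

Split $Q$ into the Gram matrices of the projections on $V$ and on $V^\perp$. For positive semidefinite matrices, $\log\det(I+P+P')\le\log\det(I+P)+\operatorname{tr}P'$. The right side is therefore at most
$$\dim V\log(1+T/\sigma^2)+4Nc_0^2y^2/\sigma^2 .$$
Taking $8c_0^2=\sigma^2\log(1+\sigma^{-2})$ yields $N\le Cy^{-2}\dim V\log(1+T/\sigma^2)$. Sum over $j\ge0$. ∎

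### B.2 Proof: Instant Regret Bounds

*Proof of Theorem 5.4.* In this proof take $\ell=\log(T/(\eta\delta))$. It suffices to prove the claim w.h.p., since replacing $\delta$ by $\delta/C$ only changes constants.

Take $\mathcal F$ from Lemma 5.2 with $b=2$. For each $\hat f\in\mathcal F$, fix a query maximizing $\int\hat f\,dp(\cdot|a)$ to within $e^{-\ell}$. These queries form a deterministic set $\mathcal A_0$ with $\log|\mathcal A_0|\le\Lambda^C$. By (iii), w.h.p. some $\tilde a\in\mathcal A_0$ satisfies
$$
(1-\Lambda^{-2})\Delta(\tilde a)\le(1+\Lambda^{-2})\Gamma+2e^{-2\ell}+e^{-\ell}.
$$
Since $\Lambda^{-2}\le\eta/8$, this gives $\Delta(\tilde a)\le(1+\eta/2)\Gamma+2e^{-\ell}$.

Take $L=\Lambda^C$. By Gaussian tails and a union bound, w.h.p. $|g(a)-m_{t-1}(a)|\le Ls_{t-1}(a)$ for all $t\le T$ and $a\in\mathcal A_0\cup\{a_t\}$. Put $u_t=s_{t-1}(a_t)$ and $c_t=m_{t-1}(a_t)-Lu_t$. Then $c_t\le g(a_t)$, and the selection rule gives $c_t+2Lu_t\ge g(\tilde a)$. Hence
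$$
\Delta(a_t)\le f_*-c_t\le(1+\eta/2)\Gamma+2e^{-\ell}+2Lu_t. \tag{6}
$$

Let $s=\eta\Gamma/(4L)+\Lambda^{C'}/\sqrt T$, and suppose that $u_t\ge s$ for every $t$. Then $u_t\ge e^{-\ell}$, and (6) gives $\Delta(a_t)\le\Lambda^Cu_t$. By (3) with a large $b$ that does not depend on $C'$, we have $\operatorname{dist}(\mu_{a_t},V)\le c_0u_t$ for all $t$.

Lemma 5.3 now gives $T\le\Lambda^C/s^2\le T\Lambda^{C-2C'}$, which is false for large $C'$. So some $u_t<s$, and (6) at that index proves the theorem. ∎

*Proof of Corollary 5.5.* Take $\eta=1/2$ and $\ell=\log(CT/\delta)$, so that the w.h.p. events below fail with total probability at most $\delta/2$.

The sample $f^t$ has the same joint law with the past as $f$. So the point mass at its maximizer lies in $\mathcal A$, and w.h.p. $|f^t-m_{t-1}|\le C\sqrt\ell\,s_{t-1}$ for all $t\le T$, as in (5). The ratio minimized by CMES is therefore at most $C\sqrt\ell$. Also, w.h.p. $|g(a_t)-m_{t-1}(a_t)|\le C\sqrt\ell\,u_t$ for all $t\le T$.

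Call $t$ *optimistic* if $f_*^t\ge f_*$. Such rounds satisfy $\Delta(a_t)\le C\sqrt\ell\,u_t$. By (3) and Lemma 5.3, for any $s\ge e^{-\ell}$ at most $\Lambda^C/s^2$ of them have $u_t\ge s$.

Let $N$ be the number of optimistic rounds. Let $P_t$ be the probability that $t$ is optimistic, given $f$ and the past. It is the posterior survival function of $f_*$ evaluated at $f_*$, so $\mathbb P(P_t\le\delta/8)\le\delta/8$. By Markov's inequality, $\sum_tP_t\ge\delta T/16$ with probability at least $1-\delta/4$.

Iterated conditioning gives $\mathbb E\exp(\frac12\sum_tP_t-N)\le1$. Thus $N\ge\delta T/32-\log(4/\delta)$ with probability at least $1-\delta/2$.

If $\delta T\ge64\log(4/\delta)$, some optimistic round has $u_t\le\Lambda^C/\sqrt{\delta T}$, as required. Otherwise the claim follows from $r_T^g\le2\sup_{\mathcal X}|f|\le C\sqrt\ell$. ∎

*Proof of Lemma 5.6.* Condition on the data of Stage 1, and write $m=m_{T_1}$ and $s=s_{T_1}$. For each level $y\ge\Lambda^2\tau$, take a net $X_y\subset\{x:s(x)\ge y\}$ with at most $e^{C\ell}$ points. Choose it so fine that w.h.p. every point of $\{s\ge y\}$ has a net point whose value of $f$ is within $\tau$.

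Suppose that $E$ holds and some $x$ has $s(x)\ge y$ and $\Delta(x)\le y/\Lambda^2$. Then
$$
\max_{X_y}f\in[\,c-2y/\Lambda^2,\ c+y/\Lambda^2\,].
$$
By Nazarov's inequality this has probability at most $C\sqrt\ell/\Lambda^2$. There are $O(\ell)$ levels, so the total probability is at most $C\eta$.

Outside these events, taking $y=\lfloor s(x)\rfloor_2$ shows that $E$ implies
$$s(x)\le2\Lambda^2(\Delta(x)+\tau)\qquad\text{for all }x.$$
On $E$, (5) also gives $\big|\Delta(x)-|c-m(x)|\big|\le\tau+C\sqrt\ell\,s(x)$. These two inequalities prove the lemma for any $B\ge C\sqrt\ell\,\Lambda^2$. ∎

*Proof of Lemma 5.7.* Assume the conclusions of Lemma 5.6 and of Lemma 5.2(i) with a large $b$. On $U$ we have $\Delta\le2B^2\tau\le\Lambda^bh_0$, so $U$ meets at most $\Lambda^C$ of the $h_0$-cells. For $x\notin U$, either $h(x)=1$ or $\Delta(x)\le16B^2h(x)/\eta$. Thus the points outside $U$ contribute at most $\Lambda^C$ nodes to $G$. In all cases $|G|\le e^{C\ell}$.

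Suppose that $K$ batches are queried, and put $T_2=T_1+K\bar n$. The scores depend only on $G$ and the queries. We may therefore freeze these at their realized values and compute in the Gaussian model with a fixed design. If $\mathbf z$ collects all observations of Stages 1 and 2, the chain rule gives $K\eta^2\le\mathbb I(Y;\mathbf z)$.

Split $f=f^{\rm lo}+f^{\rm hi}$ into independent parts with frequencies $|\omega|\le N_{h_0}$ and $|\omega|>N_{h_0}$. By Lemma 5.1, $\operatorname{Var}f^{\rm hi}(x)\le h_0^2$.

Since $h(x)\le h_0$ on $U$, each node contributed by $U$ lies within distance $2\sqrt d/N_{h_0}$ of the center of an $h_0$-cell that meets $U$. At that node, the Taylor polynomial of $f^{\rm lo}$ of degree below $J$ about this center has error with standard deviation at most $(2\sqrt d)^J/J!$. For $J=\lceil C\ell\rceil$, this is at most $\varsigma/\sqrt{|G|}$.

Let $\Theta$ consist of these Taylor coefficients and the values of $f$ at the nodes contributed from outside $U$. It has at most $\Lambda^C$ coordinates. Given $(f^{\rm hi},\Theta)$, each $f(x)$ with $x\in G$ has variance at most $\varsigma^2/|G|$. By the chain rule, independence of the two parts, and data processing,
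$$
\begin{aligned}
\mathbb I(Y;\mathbf z)&\le\mathbb I(f^{\rm hi};\mathbf z\mid f^{\rm lo})+\mathbb I(\Theta;\mathbf z\mid f^{\rm hi})+\mathbb I(Y;f|_G\mid f^{\rm hi},\Theta)\\
&\le\frac{T_2h_0^2}{2\sigma^2}+\Lambda^C\log(1+T_2/\sigma^2)+\frac12 .
\end{aligned}
$$
The first and third terms use $\log\det(I+P)\le\operatorname{tr}P$. The second uses that the signal covariance has rank at most $\Lambda^C$ and trace at most $T_2$.

By the choice of $h_0$, the first term is at most $K\eta^2/2+\Lambda^C$. Hence $K\le\Lambda^C\log(eK)$, with $C$ independent of $K$. This fails when $K$ is a large enough power of $\Lambda$. ∎

*Proof of Theorem 5.8.* Stage 3 uses $O(\Lambda)$ values of $y$, so the total budget is at most $n\Lambda^C$. Run $\pi$ on the same $f$ with independent noise and randomization, and let $D^\pi$ be its queries. For a large enough exponent in $T_1$, Theorem 5.4 gives w.h.p.
$$
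0\le r_T^g(\mathrm{CLES})\le f_*-c\le(1+\eta)\Gamma+n^{-1/2}. \tag{7}
$$

The event $r_n^g(\pi)\le y$ forces $\Gamma\le y$. If $y\ge1/(\eta\sqrt n)$, the right side of (7) is then at most $(1+2\eta)y$, and we are done. So assume $y<1/(\eta\sqrt n)$. Now (7) and $r_n^g(\pi)\le y$ together imply $E$. Let $\mathcal D$ be the data at the end of Stage 2.

*Step 1: a surrogate landscape.* Let $\tilde f(x)$ be the value at $x$ interpolated from $Y$ on its $h(x)$-cell. By Lemma 5.1 and the choice of $\varsigma$, w.h.p. $|\tilde f(x)-f(x)|\le2h(x)$ for all $x$. In particular,
$$
|\tilde f-f|\le2e^{-\ell}\ \text{ on }U,\qquad|\tilde f-f|\le\eta w/(4B)\ \text{ off }U. \tag{8}
$$
Put $\tilde\Delta(x)=\sup_U\tilde f-\tilde f(x)$ and $\tilde\Delta(a)=\int\tilde\Delta\,dp(\cdot|a)$. Let $\tilde E$ be the event that $U\ne\emptyset$ and $\tilde\Delta\ge w/(4B)$ off $U$. This event is determined by $(\mathcal D,Y)$.

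Suppose that (8) and the inequalities of Lemma 5.6 hold. Off $U$ we have $\Delta\ge w/B-\tau>w/(2B)$. Hence $x_*\in U$, and off $U$,
$$
\tilde\Delta\ge\frac{w}{2B}-\frac{\eta w}{4B}-2e^{-\ell}\ge\frac{w}{4B},
$$
because $2e^{-\ell}\le\tau/4\le w/(8B)$. So $\tilde E$ holds.

Next suppose only that (8) and $\tilde E$ hold. Then $\tilde\Delta\ge0$ and $|\tilde f-f|\le\eta\tilde\Delta+2e^{-\ell}$ everywhere. This gives $|f_*-\sup_U\tilde f|\le2e^{-\ell}$. Since $4e^{-\ell}\le\varepsilon$, integration yields
$$
|\Delta(a)-\tilde\Delta(a)|\le\eta\tilde\Delta(a)+\varepsilon\qquad\text{for all }a\in\mathcal A. \tag{9}
$$

Put $y_1=(y+\varepsilon)/(1-\eta)$ and $y_2=(1+\eta)y_1+\varepsilon$. For a list $D$, let $F(D)$ be the event that saturation is declared, $\tilde E$ holds, and $\min_{a\in D}\tilde\Delta(a)\le y_1$. Lemmas 5.6 and 5.7 and (9) give
$$
\mathbb P(r_n^g(\pi)\le y)\le\mathbb P(F(D^\pi))+C\eta. \tag{10}
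$$

*Step 2: removing adaptivity.* Fix $\mathcal D$ for which saturation is declared. Given also the transcript of $\pi$, the vector $Y$ is Gaussian, and its covariance depends on that transcript only through $D^\pi$. The mutual information between $Y$ and the transcript is therefore the expected Stage 2 score of $D^\pi$. By saturation, it is at most $\eta^2$.

Given $\mathcal D$, let $D'$ have the law of $D^\pi$ and be independent of $(f,Y)$. By Pinsker's inequality, the conditional laws of $(Y,D^\pi)$ and $(Y,D')$ are within $\eta$ in total variation. Averaging over $\mathcal D$ and using (9),
$$
\mathbb P(F(D^\pi))\le\mathbb P(F(D'))+\eta\le\mathbb P\Big(\min_{a\in D'}\Delta(a)\le y_2\Big)+C\eta. \tag{11}
$$

*Step 3: coverage.* Since $\varepsilon\le y_2\le4/\eta$, Stage 3 uses some $y_3\in[y_2,(1+\eta)y_2]$. Let
$$\Phi(\mathcal S)=\mathbb P\Big(\min_{a\in\mathcal S}\Delta(a)\le y_3\,\Big|\,\mathcal D\Big),\qquad \Phi^*=\sup_{|\mathcal S|\le n}\Phi(\mathcal S).$$
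By the independence of $D'$, the last probability in (11) is at most $\mathbb E\Phi^*$.

A union bound shows that each greedy step closes at least a fraction $1/n$ of the remaining gap to $\Phi^*$. The final list therefore has $\Phi\ge\Phi^*-\eta$. Combining this with (10) and (11),
$$
\mathbb P(r_T^g(\mathrm{CLES})\le y_3)\ge\mathbb P(r_n^g(\pi)\le y)-C\eta .
$$
Finally, $y_3\le(1+C\eta)y+C\varepsilon$. ∎

### B.3 Proof: Simple Regret Bounds

*Proof of Theorem 5.10.* The budget is at most $K\bar n$. The argument uses only $\|\mu_a\|\le1$, so the supports of the queries play no role.

*Step 1: the stopping test is met w.h.p.* Consider a round that queries $D_x$, and put $\theta=k_x-k_{x_0}$. We have
$$
\mathbb E\big[\,|f(x)-f(x_0)|\ \big|\ \mathcal D\big]\le\mathbb E[\Delta(x)+\Delta(x_0)\mid\mathcal D]\le2W(x).
$$
A Gaussian variable with standard deviation $s$ has expected absolute value at least $s\sqrt{2/\pi}$, so $\|\theta\|_{\mathcal D}\le3W(x)$. Call the round *good* if $\Delta(x)+\Delta(x_0)\le4W(x)$. By Markov's inequality, this has conditional probability at least $1/2$.

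Let $\Omega$ be the event in Lemma 5.2(ii), with $b$ large. On $\Omega$, a good round has some $\theta'\in V$ with $\|\theta-\theta'\|\le W(x)/(2L')$. The square root of the variance reduction is a seminorm bounded by $\|\cdot\|$. The batch therefore reduces the variance of $\theta'$ by at least $W(x)^2/(2L')^2$, from a value of at most $16W(x)^2$.

It follows that the determinant of the posterior covariance on $V$ is multiplied by at most $1-(8L')^{-2}$ in each good round. In an orthonormal basis of $V$, this determinant starts at 1 and never increases. By (2) it stays above $(1+K\bar n/\sigma^2)^{-\dim V}$. So on $\Omega$ the number of good rounds is at most
$$K_0=\lceil\Lambda^C\log(1+K\bar n/\sigma^2)\rceil.$$
Choose the exponent of $K$ so that $K\ge8K_0\lceil2\ell\rceil$.

Divide the rounds into blocks of length $8K_0$. Given the data $\mathcal D$ at the start of a block, the expected number of querying rounds in it is at most twice the expected number of good ones. It is thus at most $2K_0+16K_0\mathbb P(\Omega^c\mid\mathcal D)$.

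Let $p_j$ be the probability of completing $j$ blocks. Markov's inequality gives $p_{j+1}\le p_j/4+2\mathbb P(\Omega^c)$. Hence the test is met w.h.p. By Cauchy–Schwarz, the complementary event contributes at most $Ce^{-\ell}$ to the expected regret.

*Step 2: comparison with $\pi$.* Fix data $\mathcal D$ at which the test is met. Run $\pi$ on the same $f$ with independent noise. Let $\hat x\in X'$ be the grid point nearest to its recommendation. This rounding costs at most $e^{-\ell}$ in expectation.

For $x\in X'$, let $M(x)$ be the change in the posterior mean of $f(x)-f(x_0)$ when the observations of $\pi$ are added to $\mathcal D$. It is a sum of conditionally Gaussian martingale increments. Their conditional variances add up to $v(x,D^\pi)^2\le W(x)^2/L'^2$. So $M(x)$ is sub-Gaussian with this variance proxy, and for a large enough constant in $L'$,
$$
\sum_{x\in X'}\mathbb E\big[(M(x)-\eta W(x))_+\mid\mathcal D\big]\le|X'|\,e^{-\eta^2L'^2/2}\max W\le e^{-\ell}\max W .
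$$

The change in the posterior mean at $x_0$ has mean zero, and $x_0$ minimizes $W$. Therefore
$$
\mathbb E[\Delta(\hat x)\mid\mathcal D]=\mathbb E[W(\hat x)-M(\hat x)\mid\mathcal D]-e^{-\ell}\ge(1-\eta)W(x_0)-e^{-\ell}(1+\max W).
$$
The conditional regret of CMS is at most $W(x_0)$, and $\mathbb E\max W\le C$. Taking expectations and using $(1-\eta)^{-1}\le1+2\eta$ proves the first bound.

*Step 3: the explicit bound.* At the same $\mathcal D$, join a design of size at most $n/2$ for $x$ with one for $x_0$. The stopping test then gives
$$\|k_x-k_{x_0}\|_{\mathcal D}\le W(x)/L'+2e_n\qquad\text{for all }x\in X'.$$
Choose $\beta=C\sqrt\ell\le L'/2$ with $2|X'|e^{-\beta^2/2}\le e^{-\ell}$. Since $m(x)-m(x_0)=W(x_0)-W(x)$, Gaussian tails give
$$
\begin{aligned}
\mathbb E\Big[\max_{X'}f-f(x_0)\,\Big|\,\mathcal D\Big]&\le\max_{x\in X'}\big\{W(x_0)-W(x)+\beta\|k_x-k_{x_0}\|_{\mathcal D}\big\}+e^{-\ell}\\
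&\le W(x_0)/2+2\beta e_n+e^{-\ell}.
\end{aligned}
$$
The left side equals $W(x_0)-e^{-\ell}-\mathbb E[f_*-\max_{X'}f\mid\mathcal D]$. Rearranging, taking expectations and using Step 1 gives $\mathbb E r_T\le4\beta e_n+Ce^{-\ell}$. ∎

*Proof for Example 5.11.* Take a smooth $\varphi$ supported in $[-1,1]^d$, with integral 1 and vanishing moments of orders $1,\dots,\lceil\nu\rceil$. For $r\le1$, put $\varphi_r=r^{-d}\varphi(\cdot/r)$ and $\psi_r=(1-\nabla^2)^j\varphi_r$. Fourier transformation gives
$$
\psi_r*g=\varphi_r*f,\qquad \operatorname{Var}\big(f(x)-\varphi_r*f(x)\big)\le Cr^{2\nu}.
$$
Moreover $\|\psi_r\|_1\le Cr^{-2j}$.

Draw $\lfloor n/2\rfloor$ queries with density proportional to $|\psi_r(x-\cdot)|$. The importance-weighted average of their observations estimates $f(x)$ with mean squared error at most $C(r^{2\nu}+r^{-4j}/n)$. Some realization of the design does at least as well, and the posterior mean has no larger error. Taking $r=n^{-1/(2\nu+4j)}$ proves the bound on $e_n$. ∎
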